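# Aging of the KPZ equation in a half space with flat initial condition, and the failure of a half-space/full-space identity at two times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the KPZ equation on a half-line with flat initial condition and wall parameter $A$. At any fixed time, the height at the wall is distributed, up to a shift, as the full-space height with half-Brownian initial condition. Barraquand and Le Doussal asked whether this identity extends to several times. We prove that it fails at two times for every $A$, and that for $A\ge-1/2$ the failure survives in the large time limit. For large $s$ and $t\ge 2s$, the covariance of the heights at the wall equals $s^{5/3}/t$ in the unbound phase $A>-1/2$ and $s/t^{1/3}$ at the critical point $A=-1/2$, up to constants and powers of $\log(t/s)$. Its full-space counterpart stays above a multiple of $s^{2/3}$. The new exponents reflect the probability that the free end of a polymer lies close to the wall, which we also determine up to logarithms.

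## I. Introduction

The Kardar-Parisi-Zhang (KPZ) equation [1] is the basic continuum model of a randomly growing interface. Its solution is also the free energy of a directed polymer in a white noise potential. On a half-line the polymer interacts with a wall through a parameter $A$, and Kardar [2] predicted that it is bound for $A<-1/2$ and unbound for $A>-1/2$. Barraquand and Le Doussal [3] computed the law of the height at the wall for the flat initial condition (IC). They found that, at any fixed time,
$$Z_A^f(0,t)\overset{(d)}{=}2Z^{(A)}(0,t).\tag{1}$$
Here $Z^f_A$ is the half-space partition function with flat IC, and $Z^{(A)}$ is the full-space one with half-Brownian IC. This identity has a zero temperature ancestor [4]. It was proved for the log-gamma polymer by Barraquand and Wang [5], and for the KPZ equation by Das and Serio [6]. Whether it holds jointly at several times was left open in [3].

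The covariance of KPZ heights at times $s\ll t$ is expected to scale as $s^{2/3}(s/t)^\kappa$, with an aging exponent $\kappa$ that depends on the IC. In full space, the predictions are $\kappa=0$ for droplet and stationary IC and $\kappa=2/3$ for flat IC [7, 8]. The droplet value is proved for the KPZ equation in [9]. The flat value is proved for exponential last passage percolation in [10]; see also [11, 12] for the inverse-gamma polymer. In a half space, the two-time covariance has been studied for stationary and droplet IC [13, 14]. We are not aware of a result or a prediction for flat IC.

In this paper we prove that, for flat IC and at the wall,
$$\kappa=1\quad\text{for }A>-\tfrac12,\qquad\qquad \kappa=\tfrac13\quad\text{for }A=-\tfrac12 .\tag{2}$$
For fixed $A$, the upper and lower bounds match up to powers of $\log(t/s)$, uniformly for large $s$ and $t\ge2s$. For the right-hand side of (1) we show that the covariance does not decay with $t$. So when $A\ge-1/2$, the identity cannot be extended to two times even asymptotically.

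The mechanism is that the two heights are correlated only if the polymer of length $t$ ends within distance $s^{2/3}$ of the wall. We show that, up to logarithms and above the microscopic scale, it ends within distance $\varepsilon t^{2/3}$ with probability $\varepsilon^{3/2}$ in the unbound phase and $\varepsilon^{1/2}$ at the critical point. The exponent $1/2$ matches the singularity of the endpoint density found in [3] on the bound side of the transition. Earlier rigorous results concern the bound phase [15] or the scale $t^{2/3}$ [16, 17]. Unbinding in a strip was studied in [18].

The upper bounds come from a shifted version of (1), which gives exactly the mean cost of keeping the endpoint away from the wall. The lower bounds come from a comparison with the stationary measure of [19], and from a persistence problem for Dyson's Brownian motion. The decoupling of a box at scale $s^{2/3}$ follows the strategy of [10]. The use of the FKG inequality to bound covariances from below comes from [9, 10].

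Section II contains the definitions and tools. Section III treats the endpoint, Section IV the covariance, and Section V the identity (1). Section VI comments on universality. The auxiliary estimates are proved in Appendices A–D.

## II. Half-space KPZ equation

### A. Definitions

We use the units of [3]. The height is the logarithm of a solution of
$$\partial_tZ=\partial_x^2Z+\sqrt2\,Z\,\xi,\tag{3}$$
posed either on $x\ge0$ with $\partial_xZ=AZ$ at $x=0$, or on $\mathbb R$. Both equations are driven by the same white noise $\xi$. Their Green's functions are $Z_A(x,t|y,s)$ and $Z(x,t|y,s)$. **We multiply both by $e^{(t-s)/12}$**, which changes neither covariances nor polymer measures.

Let $u=A+\frac12$, and let $\mathcal B$ be an independent two-sided standard Brownian motion. Set
$$Z_A^f(x,t)=\int_0^\infty Z_A(x,t|y,0)\,dy,\qquad Z^{(A)}(x,t)=\int_0^\infty Z(x,t|y,0)\,e^{\mathcal B(y)-uy}\,dy .\tag{4}$$
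The two heights to be compared are
$$h(t)=\log Z_A^f(0,t),\qquad h^{(A)}(t)=\log Z^{(A)}(0,t).$$
The full-space solutions with IC $1$ and $e^{\mathcal B}$ are denoted $Z^f$ and $Z^{\rm Br}$.

Let $Q_{x,t}$ be the quenched law of the half-space polymer $\gamma:[0,t]\to\mathbb R_+$ with $\gamma(t)=x$ and free end $\gamma(0)$. Let $Q^{\rm full}_{x,t}$ be its full-space analogue; see [16, 20] for the constructions. Under $Q_{0,t}$ the free end has law
$$\mathcal P_t(dy)=\frac{\mathsf z_t(y)\,dy}{Z_A^f(0,t)},\qquad \mathsf z_t(y)=Z_A(0,t|y,0).\tag{5}$$
By time reversal, $\mathsf z_t$ has the law of the droplet solution $Z_A(\cdot,t|0,0)$. Thus $\mathbb E\mathcal P_t$ is the averaged endpoint distribution of [3].

Except in Section V B, we fix $u\ge0$ and put
$$\theta=\tfrac32\ \text{ if }u>0,\qquad\qquad\theta=\tfrac12\ \text{ if }u=0.\tag{6}$$
All constants may depend on $A$ and may change from line to line. We write $W=\mathcal O(\sigma)$ when $\mathbb P(|W|\ge r\sigma)\le Ce^{-cr}$ for all $r\ge0$. We write $W\le a+\mathcal O(\sigma)$ when $(W-a)_+=\mathcal O(\sigma)$, and similarly for lower bounds.

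### B. Known results

The following statements are used for $t\ge1$.

**(K1) Shifted identity** ([3], proved in [6, Prop. 1.3]). For $X\ge0$,
$$\int_X^\infty\mathsf z_t(y)\,dy\overset{(d)}{=}2Z^{(A)}(-X,t)\overset{(d)}{=}2e^{-X^2/4t}Z^{(A+X/2t)}(0,t).\tag{7}$$
The second equality is the tilt symmetry of the full-space equation.

**(K2) Gibbs property** [6, Thm. 1.2]. There is a continuous random curve $\mathsf h_2$ with the following property, for every $a>0$. Given $\mathsf h_2$ and the values of $\mathsf z_t$ outside $(0,a)$, the function $\log\mathsf z_t$ on $[0,a]$ is a standard Brownian bridge reweighted by $\exp(-\int_0^ae^{\mathsf h_2}/\mathsf z_t)$.

**(K3) Stationary measures** [19, Thm. 1.4]. Let $B_1,B_2$ be standard Brownian motions and $\omega$ a Gamma variable of parameter $u$, all independent, with $\omega=0$ if $u=0$. Then
$$S(y)=\log\Big(e^{B_1(y)}+\omega\int_0^ye^{B_2(z)+B_1(y)-B_1(z)}dz\Big)\tag{8}$$
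is stationary for the half-space height increments. In full space, $\mathcal B$ is stationary [21].

**(K4) Tails** [22, Prop. 1.10, Thms. 1.2, 1.4, 1.11, 1.13, 1.14]. Each of $\log Z(0,t|0,0)$, $\log Z^f(0,t)$ and $\log Z^{\rm Br}(0,t)$ is $\mathcal O(t^{1/3})$. Moreover $\inf_{t\ge1}\mathbb P(\log Z(0,t|0,0)>rt^{1/3})>0$ for every $r$.

**(K5) Spatial regularity.** Let $\mathcal H_t(y)=\log\frac{Z(0,t|y,0)}{Z(0,t|0,0)}+\frac{y^2}{4t}$. For all $\ell,\eta>0$,
$$\sup_{|y|\le\ell}|\mathcal H_t(y)|=\mathcal O(\sqrt\ell),\qquad\mathbb E\sup_y\big(|\mathcal H_t(y)|-\eta|y|\big)\le C/\eta.\tag{9}$$
For $\ell\le t^{2/3}$, and around any base point, the first bound is [9, Thm. 1.3]. For larger $\ell$, cover $[-\ell,\ell]$ by intervals of length $t^{2/3}$ and use (K4) and tilt symmetry at their endpoints. The second bound follows by summing over $\ell=2^k/\eta^2$.

We also use four comparison properties, derived in Appendix A.

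**(C1)** If $Z_1$ is a positive half-space solution during $[s,t]$, then $Z_1(x,t)/Z_A(x,t|0,s)$ is nondecreasing in $x$. The same holds in full space if $Z_1(\cdot,s)$ is supported in $[0,\infty)$.

**(C2)** For an increasing set of paths $E$, both $Q_{x,t}(E)$ and $Q^{\rm full}_{x,t}(E)$ are nondecreasing in $x$.

**(C3)** The paths that touch the wall satisfy
$$Z_A^f(x,t)\,Q_{x,t}(\min\gamma=0)\le Z_A^f(0,t)\,\frac{Z_A(x,t|0,0)}{Z_A(0,t|0,0)}.\tag{10}$$

**(C4)** (FKG) Increasing functions of partition functions are nonnegatively correlated. The endpoint weights may be deterministic or half-Brownian.

Applying (C1) in reversed time, and using (K3), we get for $s\le t$ and a suitable copy of $S$ that
$$\mathsf z_t/\mathsf z_s\ \text{ is nondecreasing},\qquad\qquad e^{-S}\,\mathsf z_t\ \text{ is nonincreasing}.\tag{11}$$

### C. Four estimates

The following lemmas are proved in Appendices B–D.

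**Lemma 1 (droplet profile).** *Let $t\ge1$.*

*(a) For $X\ge0$,* $\;-\frac{X^2}{2t}-\mathcal O(t^{1/3})\le\log\int_X^\infty\mathsf z_t\le-\frac{X^2}{4t}+\mathcal O(t^{1/3})$. *In particular $h(t)=\mathcal O(t^{1/3})$.*

*(b) For real $k\ge1$, the maximum of $\log\mathsf z_t$ on $[kt^{2/3},(k+1)t^{2/3}]$ is at most $-\frac14(k-1)^2t^{1/3}+\mathcal O(\sqrt k\,t^{1/3})$.*

*(c) For $0\le y\le3t^{2/3}$,* $\;\log\mathsf z_t(y)\ge-\mathcal O(t^{1/3})$.

*(d) For every $r$,* $\;\liminf_{t\to\infty}\mathbb P(h(t)>rt^{1/3})>0$.

**Lemma 2 (transversal fluctuations).** *There is $c_0>0$ such that, for $s,R\ge1$, $\ell=Rs^{2/3}$ and $x\ge\ell$,*
$$Q_{x,s}\big(\max|\gamma-x|\ge\ell\big)\le e^{-c_0R^2s^{1/3}}$$
*with probability at least $1-Ce^{-cR}$. The same holds for $Q^{\rm full}_{x,s}$ and any $x\in\mathbb R$.*

**Lemma 3 (flat profile).** *For every $\delta>0$ there is $M$ such that, for $s\ge1$ and $\lambda=s^{1/3}$, with probability at least $1-\delta$,*
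$$\max\{\log Z_A^f(y,s),\log Z^f(y,s)\}\le\lambda\big[M+(y/\lambda^2)^{1/10}\big]\quad\text{for all }y\ge0.$$

**Lemma 4 (persistence).** *There are $M\ge1$ and $c>0$ such that, for $t,\lambda,N\ge1$, with probability at least $cN^{-\theta}$,*
$$\mathsf z_t(y)\le e^{\lambda[M-2(y/\lambda^2)^{1/10}]}\int_0^1\mathsf z_t\qquad\text{for all }1\le y\le N\lambda^2.\tag{12}$$

## III. Endpoint distribution near the wall

### A. A sum rule

The free energy cost of keeping the free end out of $[0,X)$ is
$$D_X(t)=-\log\mathcal P_t([X,\infty))\ge0.$$
By (11), it is nonincreasing in $t$. The identity (7) does not give its law, but it does give its mean:
$$\mathbb ED_X(t)=\frac{X^2}{4t}+F(u)-F\Big(u+\frac X{2t}\Big),\qquad F(v)=\mathbb E\log\int_0^\infty e^{\mathcal H_t(y)+\mathcal B(y)-\frac{y^2}{4t}-vy}dy.\tag{13}$$

**Lemma 5.** *For $t\ge1$ and $1\le X\le2t^{2/3}$,*
$$\mathbb ED_X(t)\le C\sqrt X\,(X/t^{2/3})^\theta.\tag{14}$$

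*Proof.* Since $F$ is convex, for every $\delta>0$,
$$F(u)-F(u+X/2t)\le\frac X{2t\delta}\,\big[F(u-\delta)-F(u)\big].$$
Restricting the integral to $[0,1]$ and using Jensen's inequality gives $F(u)\ge-C$. By (9) and its analogue for $\mathcal B$,
$$F(v)\le C/\eta+\log\int_0^\infty e^{(\eta-v)y-y^2/4t}dy .$$
If $u>0$, take $\delta=u/2$ and $\eta=u/4$. Then $F(u-\delta)\le C$, so $\mathbb ED_X\le X^2/4t+CX/t$.

If $u=0$, take $\delta=\eta=t^{-1/3}$. Then $F(-\delta)\le Ct^{1/3}$, so $\mathbb ED_X\le X^2/4t+CXt^{-1/3}$. ∎

One expects $D_X$ to be of order $\sqrt X$ when the polymer ends in $[0,X]$, and negligible otherwise. This suggests the following theorem.

### B. Boundary exponents

**Theorem 1.** *Fix $A\ge-1/2$. There are $X_0,c,C>0$ such that, if $X_0\le X\le t^{2/3}/2$ and $\varepsilon=X/t^{2/3}$, then*
$$c\,\varepsilon^\theta\,\log^{-\theta}(1/\varepsilon)\ \le\ \mathbb E\,\mathcal P_t([0,X])\ \le\ C\,\varepsilon^\theta\,\log(1/\varepsilon).\tag{15}$$

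In the proof, $R=K\log(1/\varepsilon)$ with $K$ a large constant.

*Lower bound.* Take $M$ from Lemma 4, and set $X_0=M^{10}$, $\lambda^2=X/X_0$ and $N\lambda^2=Rt^{2/3}$. On the event (12),
$$\frac{\mathcal P_t([X,Rt^{2/3}])}{\mathcal P_t([0,1])}\le\lambda^2\int_0^\infty e^{-\lambda y^{1/10}}dy\le10!\,.$$
By Lemma 1(a), $\mathcal P_t([Rt^{2/3},\infty))\le1/2$ except with probability $Ce^{-cR}$. When both events occur, $\mathcal P_t([0,X])\ge1/(2+2\cdot10!)$. They occur together with probability at least $c(\varepsilon/R)^\theta-Ce^{-cR}$. For $K$ large this proves the lower bound.

*Upper bound.* We first bound $\mathbb E\mathcal P_t([X,2X])$, for any $1\le X\le t^{2/3}/2$. Let $\phi$ be the trapezoid that equals $1$ on $[X,2X]$ and vanishes outside $(0,3X)$. Put $\sigma=\sqrt{X/2}$ and
$$\zeta=\frac1{\sqrt{2X}}\Big[\log\frac{\mathsf z_t(X)}{\mathsf z_t(0)}+\log\frac{\mathsf z_t(2X)}{\mathsf z_t(3X)}\Big].$$
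If $\log\mathsf z_t$ were a Brownian bridge on $[0,3X]$, then $\zeta$ would be a standard Gaussian independent of $\log\mathsf z_t-\sigma\zeta\phi$. So by (K2), given $\log\mathsf z_t-\sigma\zeta\phi$ and $\mathsf h_2$, the variable $\zeta$ has density proportional to $e^{-\zeta^2/2}\Psi(\zeta)$, with $\Psi$ bounded and nondecreasing.

Under this conditioning, $\rho=\int_X^{2X}\mathsf z_t\big/\int_{3X}^\infty\mathsf z_t$ is a constant times $e^{\sigma\zeta}$. The function $f(\zeta)=\log(1+\rho)$ satisfies
$$0\le f\le D_{3X}(t),\qquad f'=\frac{\sigma\rho}{1+\rho}\ge\sigma\,\mathcal P_t([X,2X]).$$
Integration by parts gives $\int(\zeta f-f')e^{-\zeta^2/2}\Psi\,d\zeta=\int fe^{-\zeta^2/2}d\Psi\ge0$. Hence
$$\mathbb E\,\mathcal P_t([X,2X])\le\sigma^{-1}\,\mathbb E\big[\zeta_+D_{3X}(t)\big].\tag{16}$$

Next we bound $\zeta$. By (11), its first logarithm is at most $S(X)$. Its second logarithm can only increase when $t$ is replaced by $X^{3/2}$, and Lemma 1(b),(c) then applies. Thus $\zeta\le\mathcal O(1)$.

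Also $D_{3X}(t)=\mathcal O(t^{1/3})$ by Lemma 1(a). Splitting (16) according to whether $\zeta\le R$, and using (14), we get
$$\mathbb E\,\mathcal P_t([X,2X])\le CR\,\varepsilon^\theta+C\varepsilon^{-1/2}e^{-cR}\le C\varepsilon^\theta\log(1/\varepsilon).$$
Sum this bound over the intervals $[2^{-j}X,2^{1-j}X]$ with $j\ge1$ and $2^{-j}X\ge1$. The rest of $[0,X]$ lies in $[0,2]$, and $\mathbb E\mathcal P_t([0,2])\le\mathbb ED_2(t)\le C\varepsilon^\theta$. ∎

## IV. Flat initial condition: two-time covariance

**Theorem 2.** *Fix $A\ge-1/2$. There are $s_0,c,C>0$ such that, for $s_0\le s\le t/2$,*
$$c\,s^{2/3}\Big(\frac st\Big)^{2\theta/3}\log^{-\theta}\frac ts\ \le\ \mathrm{Cov}\big(h(s),h(t)\big)\ \le\ C\,s^{2/3}\Big(\frac st\Big)^{2\theta/3}\log^3\frac ts.\tag{17}$$

This gives (2), with $\kappa=2\theta/3$. In this section $\lambda=s^{1/3}$, $\tau=s/t$, and $R=K\log(1/\tau)$ with $K$ a large constant.

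### A. Upper bound

If $\tau$ is bounded below, the claim follows from Lemma 1(a) and Cauchy–Schwarz. So we assume that $\tau$ is small. Put $\ell=R\lambda^2$, $\epsilon=e^{-c_0R^2\lambda}$ and $D=D_{4\ell}(t)$. Let $\Omega$ be the event on which
$$Q_{x,s}(\max|\gamma-x|\ge\ell)\le\epsilon\ \text{ for }x\in\{\ell,3\ell\},\qquad\text{and}\qquad e^{-D}\ge\sqrt\epsilon .$$
With $n=32/c_0$ we have $D\le D_{4\ell}(ns)\le c_0R^2\lambda/4+\mathcal O(\lambda)$, by Lemma 1(a). Together with Lemma 2, this shows that $\mathbb P(\Omega^c)\le Ce^{-cR}$.

We now restrict the two polymers to disjoint regions.

- Define $h^{\rm in}$ as $h(s)$, keeping only the paths that stay below $2\ell$.
- Define $h^{\rm out}$ as $h(t)$, keeping only the paths that stay above $2\ell$ during $[0,s]$.

These two variables use disjoint parts of the noise, so they are independent.

On $\Omega$, (C2) gives $Q_{0,s}(\max\gamma\ge2\ell)\le\epsilon$. It also gives $Q_{x,s}(\gamma(0)\ge4\ell)\le\epsilon$ for $x\le3\ell$, and $Q_{x,s}(\min\gamma\le2\ell)\le\epsilon$ for $x\ge3\ell$. Under $Q_{0,t}$ and given $\gamma(s)=x$, the path on $[0,s]$ has law $Q_{x,s}$. Therefore
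$$Q_{0,t}\Big(\min_{[0,s]}\gamma>2\ell\Big)\ge Q_{0,t}(\gamma(0)\ge4\ell)-\epsilon\ge e^{-D}(1-\sqrt\epsilon).$$
We conclude that on $\Omega$,
$$0\le h(s)-h^{\rm in}\le2\epsilon,\qquad\qquad0\le h(t)-h^{\rm out}\le D+2\sqrt\epsilon.\tag{18}$$

Let $U$ be the projection of $h^{\rm in}$ onto $[-R\lambda,R\lambda]$, and $V$ the projection of $h^{\rm out}$ onto $[-Rt^{1/3},Rt^{1/3}]$. Use (18) on the event $\Omega\cap\{|h(s)|\le R\lambda,\ |h(t)|\le Rt^{1/3}\}$, and Hölder's inequality on its complement. This yields
$$\|h(s)-U\|_2\le C\lambda e^{-cR},\qquad\mathbb E|h(t)-V|\le\mathbb ED+Ct^{1/3}e^{-cR}.$$
Since $U$ and $V$ are independent,
$$\mathrm{Cov}(h(s),h(t))=\mathrm{Cov}(h(s)-U,h(t))+\mathrm{Cov}(U,h(t)-V)\le2R\lambda\,\mathbb ED+CR\lambda t^{1/3}e^{-cR}.$$
By (14), $\mathbb ED\le CR^2\lambda\tau^{2\theta/3}$. The last term is at most $C\lambda^2\tau$ if $K$ is large. This proves the upper bound. ∎

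### B. Lower bound

**Lemma 6.** *Let $H_1,H_2$ be square integrable, and suppose that $\{H_1>a\}$ and $\{H_2>b\}$ are nonnegatively correlated for all $a,b$. Then for $m\in\mathbb R$ and $\lambda>0$,*
$$\mathrm{Cov}(H_1,H_2)\ge\lambda^2\,\mathbb P(H_1>m+2\lambda)\,\mathbb P(H_2\le m)-\lambda\,\mathbb E(H_1-H_2)_+.\tag{19}$$

*Proof.* By Hoeffding's formula, the covariance is the integral over $(a,b)\in\mathbb R^2$ of
$$\mathbb P(H_1>a)\,\mathbb P(H_2\le b)-\mathbb P(H_1>a,\,H_2\le b)\ge0.$$
Keep only the square $m\le b\le m+\lambda\le a\le m+2\lambda$. For each such $b$, the integral over $a$ of the joint probability is at most $\mathbb E(H_1-H_2)_+$. ∎

We cut the long polymer at time $s$. Let $g=Z_A^f(\cdot,s)$ and $\mathsf z=Z_A(0,t|\cdot,s)$. Then $\mathsf z$ is a copy of $\mathsf z_{t-s}$, independent of $g$. Put
$$\nu(dy)=\frac{\mathsf z(y)\,dy}{\int_0^1\mathsf z},\qquad H=\log\int g\,d\nu=h(t)-\log\int_0^1\mathsf z.$$
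Since $h(s)=\log g(0)$ is independent of $\mathsf z$,
$$\mathrm{Cov}(h(s),h(t))=\mathbb E\big[\mathrm{Cov}(h(s),H\mid\mathsf z)\big].\tag{20}$$
By (C4), the conditional covariance is always nonnegative, and Lemma 6 applies to it. We estimate the terms of (19) in turn.

*The error term.* Jensen's inequality gives $H\ge\int_0^1\log g\,d\nu$. By (C1),
$$\frac{g(y)}{g(0)}\ge\frac{Z_A(y,s|0,s-1)}{Z_A(0,s|0,s-1)}.$$
Hence
$$\mathbb E[(h(s)-H)_+\mid\mathsf z]\le\sup_{y\le1}\mathbb E\big(\log\mathsf z_1(0)-\log\mathsf z_1(y)\big)_+\le C,\tag{21}$$
by Lemma 1(c) and $\mathbb E\mathsf z_1(0)<\infty$.

*The probability that $H$ is small.* Let $N\lambda^2=2Rt^{2/3}$, and let $G$ be the event $Q_{0,t}(\gamma(s)\le N\lambda^2)\ge1/2$. By Lemma 2 at time $t$ and (C2), $\mathbb P(G^c)\le Ce^{-cR}$.

Call $\mathsf z$ *good* if it satisfies (12) and $\mathbb P(G\mid\mathsf z)\ge3/4$. By Lemma 4 and Markov's inequality, for $K$ large,
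$$\mathbb P(\mathsf z\text{ is good})\ge cN^{-\theta}-Ce^{-cR}\ge c\,\tau^{2\theta/3}\log^{-\theta}(1/\tau).\tag{22}$$

Apply Lemma 3 with $\delta=1/4$, and let $M$ be the larger of the constants in Lemmas 3 and 4. If $\mathsf z$ is good and $g$ obeys the bound of Lemma 3, then
$$\int_0^{N\lambda^2}g\,d\nu\le e^{(M+1)\lambda}+10!\,e^{2M\lambda}.$$
On $G$, the whole integral $\int g\,d\nu$ is at most twice as large. So there is a constant $M'$ such that $\mathbb P(H\le M'\lambda\mid\mathsf z)\ge1/2$ for every good $\mathsf z$.

*Conclusion.* Take $m=M'\lambda$ in (19). By Lemma 1(d) and (21), for good $\mathsf z$ and $s\ge s_0$,
$$\mathrm{Cov}(h(s),H\mid\mathsf z)\ge c\lambda^2-C\lambda\ge c\lambda^2/2 .$$
Inserting this bound and (22) in (20) completes the proof of Theorem 2. ∎

## V. Identities in distribution at two times

### A. Distant times

**Theorem 3.** *Fix $A\ge-1/2$. There are $s_0,c>0$ such that, for $s_0\le s\le t/2$,*
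$$\mathrm{Cov}\big(h^{(A)}(s),h^{(A)}(t)\big)\ge c\,s^{2/3}.\tag{23}$$
*Consequently, for every sufficiently small fixed $\tau>0$, the two tight families*
$$t^{-1/3}\big(h(\tau t),\,h(t)\big)\qquad\text{and}\qquad t^{-1/3}\big(h^{(A)}(\tau t),\,h^{(A)}(t)\big)$$
*have no common limit point in law as $t\to\infty$.*

*Proof.* By (1) and Lemma 1(a), both families have uniform exponential tails, so covariances pass to the limit. The second assertion then follows from (17) and (23). It remains to prove (23).

*Case $A>-1/2$.* We repeat Section IV B with $g=Z^{(A)}(\cdot,s)$ and $\mathsf z=Z(0,t|\cdot,s)$. The bound (21) holds by (9), because (C1) gives $g(y)/g(0)\ge Z(y,s|0,0)/Z(0,s|0,0)$ for $y\ge0$.

By (9) with $\eta=1/\lambda$, there is $M$ such that $\nu(dy)\le e^{M\lambda+|y|/\lambda}dy$ with probability at least $1/2$. We now call such a $\mathsf z$ good. Tilt symmetry and time reversal give
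$$\int_{\mathbb R}g(y)\,e^{\pm y/\lambda}dy\overset{(d)}{=}e^\lambda\int_0^\infty e^{\mathcal B(z)-uz\pm z/\lambda}Z^f(z,s)\,dz .$$
Lemma 3 gives $Z^f(z,s)\le e^{(M+1)\lambda+z/\lambda}$ for all $z\ge0$, with probability close to one if $M$ is large. For $\lambda\ge4/u$, the right-hand side above is then at most $e^{(M+2)\lambda}\int_0^\infty e^{\mathcal B(z)-uz/2}dz$. This integral is almost surely finite.

Hence $\mathbb P(H\le M'\lambda\mid\mathsf z)\ge1/2$ for good $\mathsf z$ and some constant $M'$. We conclude as before. The only change is that (22) is replaced by the lower bound $1/2$.

*Case $A=-1/2$.* By (C4) applied for fixed $\mathcal B$, the covariance is at least that of $\mathbb E[h^{(A)}(s)|\mathcal B]$ and $\mathbb E[h^{(A)}(t)|\mathcal B]$. The derivative of $h^{(A)}(r)$ with respect to $d\mathcal B(y)$ is the quenched probability $q_r(y)$ that the polymer starts to the right of $y$. Let $\mathcal F_y$ be generated by $\mathcal B$ on $[0,y]$. The Clark–Ocone formula gives
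$$\mathrm{Cov}\big(h^{(A)}(s),h^{(A)}(t)\big)\ge\int_0^{s^{2/3}}\mathbb E\Big[\mathbb E[q_s(y)|\mathcal F_y]\;\mathbb E[q_t(y)|\mathcal F_y]\Big]dy.\tag{24}$$

Fix $y\le s^{2/3}$ and $r\in\{s,t\}$. The event $\max_{[0,y]}|\mathcal B|\le s^{1/3}$ has probability at least $c$. On it, for $M$ large, the following two independent events each have conditional probability bounded below.

- On $[0,3r^{2/3}]$, the function $\log Z(0,r|\cdot,0)$ stays within $Mr^{1/3}$ of its value at $0$. This follows from (9).
- On $[2r^{2/3},3r^{2/3}]$, we have $\mathcal B\ge(2M+1)r^{1/3}$.

Together they imply $q_r(y)\ge1/2$. So the integrand of (24) is bounded below by a positive constant. ∎

### B. Close times

At microscopic time separations there is a simpler obstruction, which also covers the bound phase.

**Proposition 4.** *For every $A\in\mathbb R$, $t>0$ and sufficiently small $\delta>0$, the identity (1) does not hold jointly at times $t$ and $t+\delta$.*

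*Proof.* Drop the factor $e^{t/12}$. Let $Y$ be $Z_A^f$ or $Z^{(A)}$, and let $k_r(y)$ be the corresponding heat kernel from $0$, with $k_r=0$ for $r<0$. By Itô's isometry,
$$\mathbb E\big(Y(0,t+\delta)-Y(0,t)\big)^2=2\int_{-\delta}^t dr\int dy\,\big(k_{r+\delta}(y)-k_r(y)\big)^2\,\mathbb EY(y,t-r)^2+O(\delta^2).$$
Rescale $r$ by $\delta$ and $y$ by $\sqrt\delta$. In full space, $k$ is the Gaussian kernel $p$. In the half space, the rescaled Robin kernel tends to $2p$ on $y\ge0$.

On bounded time intervals, $k_r+r|\partial_rk_r|\le Cr^{-1/2}e^{-cy^2/r}$ and $\mathbb EY(y,\cdot)^2\le Ce^{C|y|}$. Moreover $\mathbb EY^2$ is continuous at $(0,t)$. By dominated convergence,
$$\lim_{\delta\to0}\frac{\mathbb E(Y(0,t+\delta)-Y(0,t))^2}{\sqrt\delta\;\mathbb EY(0,t)^2}=\begin{cases}4I&\text{if }Y=Z^f_A,\\2I&\text{if }Y=Z^{(A)},\end{cases}$$
where $I=\int_{-1}^\infty\int_{\mathbb R}(p_{r+1}-p_r)^2\,dy\,dr\in(0,\infty)$. The ratio is unchanged when $Y$ is multiplied by $2$. ∎

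## VI. Universality

The logarithms in (15) and (17) involve only the scaling variables $X/t^{2/3}$ and $s/t$. The bounds therefore pass to every subsequential large time limit. We expect, but do not prove, that the same exponents hold for other half-space models in the KPZ class, and that the logarithms can be removed.

In the bound phase we have proved only Proposition 4. There we expect both heights, centered and rescaled diffusively, to converge to Brownian motions with the same variance. The identity would then be restored at large scales precisely when $A<-1/2$.

## VII. Conclusion

The identity (1) does not extend to two times, for any $A$. For $A\ge-1/2$ its two sides even have different aging exponents: the half-Brownian interface keeps a covariance of order at least $s^{2/3}$ with its past, while the flat interface at a wall loses it. Compared with the value $\kappa=2/3$ for flat growth in full space, the loss is faster in the unbound phase and slower at the unbinding transition. The amplitudes in (15) and (17), and the crossover in the window $A+1/2\sim t^{-1/3}$, remain open.

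## Appendix A: Comparison inequalities

Mollify the noise in space. The weight of a path is then a multiplicative functional. The total weight of any fixed Borel set of paths converges in $L^2$ when the mollification is removed, by the second moment argument of [23] (see [16, App. A.2] for the half-line). So it suffices to check (C1)–(C4) for mollified noise. The limiting inequalities hold almost surely for fixed points. We use them only at fixed points, under integrals, or between continuous functions.

The same approximation shows that the weight of paths confined to a region depends only on the noise there. It also shows that paths avoiding the wall have the same weight in the half space and in full space.

The tool is the exchange argument of Karlin and McGregor [24]. For two paths that meet, swapping their portions on one side of the first or last meeting time preserves the weight of the pair.

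*(C1).* Let $x\le x'$ and $y\ge0$. A path from $(0,s)$ to $(x',t)$ meets every path from $(y,s)$ to $(x,t)$. The exchange gives
$$Z_A(x',t|0,s)\,Z_A(x,t|y,s)\le Z_A(x,t|0,s)\,Z_A(x',t|y,s).$$
Integrate against $Z_1(y,s)\,dy$. The full-space case is identical.

*(C2).* Sample $\gamma$ and $\gamma'$ independently from $Q_{x,t}$ and $Q_{x',t}$, with $x\le x'$. If they meet, replace $\gamma$ by $\gamma'$ before the last meeting time. The new path still has law $Q_{x,t}$, and it lies below $\gamma'$.

*(C3).* A path to $(x,t)$ that touches the wall meets every path from $(0,0)$ to $(0,t)$. The exchange produces a path from the initial line to $(0,t)$ and a path from $(0,0)$ to $(x,t)$.

*(C4).* The energies of the paths and the values $\mathcal B(y)$, $y\ge0$, form a Gaussian family with nonnegative covariances. Partition functions are increasing functions of this family, so Pitt's theorem [25] applies.

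## Appendix B: Droplet profile: details

We prove Lemma 1. Since $u\ge0$, we have $Z^{(A+X/2t)}(0,t)\le Z^{\rm Br}(0,t)$. In the other direction, Jensen's inequality on $[0,1]$ and (9) give
$$\log Z^{(A+X/2t)}(0,t)\ge\log Z(0,t|0,0)-\frac X{4t}-\mathcal O(1).$$
With (7), (K4) and $X\le X^2+1$, these two bounds prove (a) and (d).

Let $S^*(\ell)=\max_{[0,\ell]}|S|$. From (8),
$$\mathbb P\big(S^*(\ell)\ge r\sqrt\ell\big)\le Ce^{-cr^2}\qquad\text{for }\ell\ge1.$$
By (11), for $y\le\ell$,
$$\mathsf z_t(y)\le e^{2S^*(\ell)}\int_{y-1}^\infty\mathsf z_t\quad(\text{if }y\ge1),\qquad\qquad\mathsf z_t(y)\ge\frac{e^{-2S^*(\ell)}}\ell\int_y^\ell\mathsf z_t.$$
The first inequality, with $\ell=(k+1)t^{2/3}$, and part (a) give (b).

For (c), take $\ell=Rt^{2/3}$ with $R$ large. Except with probability $Ce^{-cR}$,
$$S^*(\ell)\le Rt^{1/3},\qquad\int_y^\infty\mathsf z_t\ge e^{-Rt^{1/3}},\qquad\int_\ell^\infty\mathsf z_t\le\tfrac12e^{-Rt^{1/3}}.$$
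The second inequality then gives $\log\mathsf z_t(y)\ge-5Rt^{1/3}$. ∎

## Appendix C: Tilt symmetry and transversal fluctuations

Throughout, $\lambda=s^{1/3}$ and $\ell=R\lambda^2$. We may assume that $R$ is large.

### 1. Proof of Lemma 2 in full space

Estimates of this type appear in [26]. We give a direct proof.

Let $\Delta$ be the increment of $\gamma$ over a time interval of length $\delta$. Weighting Brownian paths by $e^{\eta\Delta-\eta^2\delta}$ shifts them by a deterministic function of time, and white noise is invariant under such a shift. So the weighted partition function $\tilde Z$ has the law of $Z^f(x,s)$. Choosing $\eta=\pm m/2\delta$, we get
$$Q^{\rm full}_{x,s}(\pm\Delta\ge m)\le e^{-m^2/4\delta}\,\tilde Z/Z^f(x,s),\qquad\log\big(\tilde Z/Z^f(x,s)\big)=\mathcal O(\lambda),$$
where the last estimate is (K4).

Apply this to every dyadic interval of length $\delta=2^{-k}s$, $k\ge0$, with $m_k=2^{-k/4}\ell/7$. Then $\sum_km_k<\ell$ and $m_k^2/4\delta=2^{k/2}R^2\lambda/196$. Except with probability
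$$\sum_k2^{k+1}Ce^{-c2^{k/2}R^2}\le Ce^{-cR^2},$$
each $\log(\tilde Z/Z^f)$ is at most half of the corresponding $m_k^2/4\delta$. By chaining, we then have
$$Q^{\rm full}_{x,s}(\max|\gamma-x|\ge\ell)\le\sum_k2^{k+1}e^{-2^{k/2}R^2\lambda/392}\le e^{-R^2\lambda/400}.$$

### 2. Proof of Lemma 2 in the half space

Let $q(x)=Q_{x,s}(\min\gamma=0)$. By (C2), $q(x)\le q(\ell)$ for $x\ge\ell$.

By the full-space case, $Z_A^f(\ell,s)\ge Z^f(\ell,s)/2$ except with probability $Ce^{-cR}$. On this event, (10) gives
$$q(\ell)\le\frac{2Z_A^f(0,s)}{Z^f(\ell,s)}\cdot\frac{Z_A(\ell,s|0,0)}{Z_A(0,s|0,0)}.$$
By Lemma 1 and (K4), the logarithm of the right-hand side is at most $-(R-1)^2\lambda/4+\mathcal O(\sqrt R\lambda)$. Thus $q(\ell)\le e^{-R^2\lambda/8}$ except with probability $Ce^{-cR}$.

Paths that avoid the wall have the same weight in both geometries, so $(1-q(x))Z_A^f(x,s)\le Z^f(x,s)$. For the same reason,
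$$Q_{x,s}(\max|\gamma-x|<\ell)\ge(1-q(x))\,Q^{\rm full}_{x,s}(\max|\gamma-x|<\ell).$$
This proves the lemma with $c_0=1/500$. ∎

### 3. Proof of Lemma 3

Apply Lemma 2 in full space at $x=0$ and $x=\lambda^2$, and use (C2). Except with probability $Ce^{-cR}$, we have $Q^{\rm full}_{x,s}(|\gamma(0)|\le2\ell)\ge1/2$ for all $x\in[0,\lambda^2]$. For these $x$,
$$Z^f(x,s)\le2\exp\Big(\max_{[-2\ell,2\ell]}|\mathcal B|\Big)\,Z^{\rm Br}(x,s).$$
The maximum of $|\mathcal B|$ exceeds $R\lambda$ with probability at most $Ce^{-cR}$. By (K3) and (K4), it follows that
$$\max_{[0,\lambda^2]}\log Z^f(\cdot,s)\le\mathcal O(\lambda).$$
Translation invariance and a union bound over the blocks $[k\lambda^2,(k+1)\lambda^2]$ show that the bound on $Z^f$ fails with probability at most $\sum_kCe^{-c(M+k^{1/10})}$. This tends to $0$ as $M\to\infty$.

In the half space, (10) gives
$$Z_A^f(y,s)\le Z^f(y,s)+Z_A^f(0,s)\,\frac{Z_A(y,s|0,0)}{Z_A(0,s|0,0)}.$$
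The last term is at most $e^{M\lambda}$ for all $y$, with probability tending to $1$ as $M\to\infty$, uniformly in $s$. This follows from Lemma 1(a) for the prefactor, from (11) when $y\le\lambda^2$, and from Lemma 1(b),(c) and a union bound when $y\ge\lambda^2$. ∎

## Appendix D: Persistence of the stationary profile

We prove Lemma 4. By (11), it is enough to show that, with probability at least $cN^{-\theta}$,
$$\min_{[0,1]}S\ge-\lambda\qquad\text{and}\qquad S(\lambda^2y)\le\lambda\,(M-2y^{1/10})\ \text{ for all }y\le N.\tag{D1}$$

### 1. Reduction to Dyson's Brownian motion

If $u=0$, put $d=1$ and $\Lambda_1=B_1$. If $u>0$, put $d=2$ and
$$\Lambda_1(y)=\max_{z\le y}\big[B_2(z)+B_1(y)-B_1(z)\big],\qquad\Lambda_2=B_1+B_2-\Lambda_1.$$
By Pitman's theorem [27], $\Lambda$ is Dyson's Brownian motion with $d$ particles, started from $0$. That is, it is the Doob transform of Brownian motion killed at collisions by the Vandermonde determinant $\mathsf V$.

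In both cases (8) gives
$$\Lambda_d(y)\le S(y)\le\Lambda_1(y)+\log(1+\omega y).$$
The independent event $\omega\le1$ has positive probability, and $\log(1+\lambda^2y)\le\lambda(C+y^{1/10})$. By Brownian scaling, the bound for (D1) therefore follows from
$$\mathbb P\Big(\max_i|\Lambda_i|\le1\text{ on }[0,1],\quad\Lambda_1(y)\le M-3y^{1/10}\text{ on }[0,N+1]\Big)\ge cN^{-\theta},\tag{D2}$$
with a possibly different $M$.

### 2. Proof of (D2)

The first condition in (D2) has positive probability. Given it, set $x_i(y)=2-\Lambda_i(1+y)$. This is Dyson's Brownian motion with $x_1<\dots<x_d$, started in $[1,3]^d$. Let
$$\Theta(x)=x_1\quad(d=1),\qquad\qquad\Theta(x)=x_1x_2(x_1+x_2)\quad(d=2).$$
The polynomial $\Theta$ is homogeneous of degree $2\theta$, which is the origin of the exponents (6).

The product $\Theta\mathsf V$ is harmonic, positive in the chamber $0<x_1<\dots<x_d$, and zero on its boundary. Let $\hat{\mathbb P}$ be the corresponding Doob transform of killed Brownian motion. For any event $E$ determined by time $N$,
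$$\mathbb P\big(E,\ x_1>0\text{ on }[0,N]\big)=\Theta(x(0))\;\hat{\mathbb E}\big[\mathbf 1_E/\Theta(x(N))\big].\tag{D3}$$

Under $\hat{\mathbb P}$, the $x_i$ are the positive eigenvalues of $\mathrm i(\mathsf X+\mathsf W(y))$ [28]. Here $\mathsf W$ is a Brownian motion on real antisymmetric matrices of size $2d+1$, and $\mathsf X$ is such a matrix with norm at most $3$. Let $x^0$ be the same process with $\mathsf X=0$. Weyl's inequality gives $|x_i-x_i^0|\le3$.

The density of $x^0(n)$ is proportional to $(\Theta\mathsf V)^2e^{-|x|^2/2n}$, which vanishes quadratically at $x_1=0$. Hence
$$\hat{\mathbb P}\big(x_1^0(n)\le5n^{1/10}\big)\le Cn^{-6/5}.$$
Also, the oscillation of $\mathsf W$ on $[n,n+1]$ exceeds $n^{1/10}$ with summable probability. By the Borel–Cantelli lemma, $\inf_y[x_1^0(y)-3(1+y)^{1/10}]>-\infty$ almost surely.

We can therefore choose $M\ge4$, independent of $N$ and $x(0)$, such that the event
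$$E=\Big\{x_1(y)\ge2-M+3(1+y)^{1/10}\text{ on }[0,N],\quad x_d(N)\le M\sqrt N\Big\}$$
satisfies $\hat{\mathbb P}(E)\ge1/2$. On $E$ we have $\Theta(x(N))\le CN^\theta$, while $\Theta(x(0))\ge1$. So (D3) gives $\mathbb P(E)\ge cN^{-\theta}$, and (D2) follows. ∎

## References

[1] M. Kardar, G. Parisi, Y.-C. Zhang, Dynamic scaling of growing interfaces, Phys. Rev. Lett. 56, 889 (1986).

[2] M. Kardar, Depinning by quenched randomness, Phys. Rev. Lett. 55, 2235 (1985).

[3] G. Barraquand, P. Le Doussal, The KPZ equation in a half space with flat initial condition and the unbinding of a directed polymer from an attractive wall, arXiv:2104.08234.

[4] J. Baik, E. M. Rains, Algebraic aspects of increasing subsequences, Duke Math. J. 109, 1 (2001).

[5] G. Barraquand, S. Wang, An identity in distribution between full-space and half-space log-gamma polymers, arXiv:2108.08737.

[6] S. Das, C. Serio, The half-space KPZ line ensemble and its scaling limit, arXiv:2506.07939.

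[7] H. Kallabis, J. Krug, Persistence of Kardar-Parisi-Zhang interfaces, Europhys. Lett. 45, 20 (1999).

[8] P. L. Ferrari, H. Spohn, On time correlations for KPZ growth in one dimension, arXiv:1602.00486.

[9] I. Corwin, P. Ghosal, A. Hammond, KPZ equation correlations in time, arXiv:1907.09317.

[10] R. Basu, S. Ganguly, L. Zhang, Temporal correlation in last passage percolation with flat initial condition via Brownian comparison, arXiv:1912.04891.

[11] X. Shen, Time correlations in the inverse-gamma polymer with flat initial condition, arXiv:2408.07928.

[12] R. Basu, X. Shen, Time correlations in KPZ models with diffusive initial conditions, arXiv:2308.03473.

[13] P. L. Ferrari, A. Occelli, Time-time covariance for last passage percolation in half-space, Ann. Appl. Probab. 34 (2024).

[14] G. Barraquand, A. Krajenbrink, P. Le Doussal, Half-space stationary Kardar-Parisi-Zhang equation beyond the Brownian case, arXiv:2202.10487.

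[15] S. Das, W. Zhu, The half-space log-gamma polymer in the bound phase, arXiv:2310.10960.

[16] Y. Gu, R. Tao, Fluctuation exponents of the half-space KPZ at stationarity, arXiv:2410.01653.

[17] G. Barraquand, I. Corwin, S. Das, KPZ exponents for the half-space log-gamma polymer, arXiv:2310.10019.

[18] J. Krug, L.-H. Tang, Disorder-induced unbinding in confined geometries, Phys. Rev. E 50, 104 (1994).

[19] G. Barraquand, I. Corwin, Stationary measures for the log-gamma polymer and KPZ equation in half-space, arXiv:2203.11037.

[20] T. Alberts, K. Khanin, J. Quastel, The continuum directed random polymer, J. Stat. Phys. 154, 305 (2014).

[21] L. Bertini, G. Giacomin, Stochastic Burgers and KPZ equations from particle systems, Comm. Math. Phys. 183, 571 (1997).

[22] I. Corwin, P. Ghosal, KPZ equation tails for general initial data, arXiv:1810.07129.

[23] L. Bertini, N. Cancrini, The stochastic heat equation: Feynman-Kac formula and intermittence, J. Stat. Phys. 78, 1377 (1995).

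[24] S. Karlin, J. McGregor, Coincidence probabilities, Pacific J. Math. 9, 1141 (1959).

[25] L. D. Pitt, Positively correlated normal variables are associated, Ann. Probab. 10, 496 (1982).

[26] S. Das, W. Zhu, Short- and long-time path tightness of the continuum directed random polymer, Ann. Inst. H. Poincaré Probab. Statist. 60 (2024).

[27] J. W. Pitman, One-dimensional Brownian motion and the three-dimensional Bessel process, Adv. Appl. Probab. 7, 511 (1975).

[28] D. J. Grabiner, Brownian motion in a Weyl chamber, non-colliding particles, and random matrices, Ann. Inst. H. Poincaré Probab. Statist. 35, 177 (1999).
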